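# Greedy Feature Selection for Bregman Distances Is Either Optimal or Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

**Abstract** — We determine for which Bregman distances the feature selection algorithm of Lafferty, Della Pietra and Della Pietra converges at a rate independent of the size of the event space, and we find that rate. The dividing line is the convex function $t\log t/\log\log t$. If the generating function is at least this convex, $n$ features come within $O(1/n)$ of any model of bounded total weight. For normalized features the rate improves to the metric entropy rate of the pool, which is optimal for every pool up to logarithmic factors. For maximum entropy models and logistic regression with $\pm1$ features of VC dimension $d$, this replaces $1/n$ by the sharp rate $n^{-1-1/d}$. Below the dividing line there is no rate at all, even for targets built from two features. For Csiszár's scale-invariant distances of order $\alpha\le1$ on $r$ points, the worst-case number of features needed for accuracy $\varepsilon$ is of exact order $\min\{r,\ r^{1-\alpha}+1/\varepsilon\}$.

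## 1 Introduction

This paper is about the number of features that greedy induction needs, and how that number depends on the distance being minimized. Lafferty, Della Pietra and Della Pietra [7], extending their work on random fields [3], proposed growing a model in the manner of a decision tree, with a Bregman distance $B_f$ as the impurity. Each candidate feature is scored by its *gain*, the improvement obtained by tuning its weight alone. The best candidate is added, and all weights are refitted. Their analysis concerns the refitting. It leaves open whether the selected features are good ones, and whether the choice of $f$ matters, as the choice of impurity does in the bounds of Kearns and Mansour for trees [6].

The answer is known for least squares. There the method is the orthogonal greedy algorithm, and its squared error on the convex hull of the pool is $O(1/n)$ after $n$ steps [4]. Siegel and Xu [11] and Li and Siegel [9] showed that it attains the much better rate $\varepsilon_n^2$, where $\varepsilon_n$ is the $n$-th entropy number of that hull. This has been extended to objectives that are both smooth and strongly convex [16], and to Banach norms at the cost of a Banach–Mazur factor [8]. The logistic loss is not strongly convex, and the I-divergence is neither uniformly smooth nor strongly convex. For smooth losses without strong convexity, the best general bound we know that is free of the size and conditioning of the problem is $O(1/n)$ [10, 13].

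Our main result is a dichotomy. Let $f$ be a convex function on $(0,\infty)$ of the kind described in Section 2, with $f''$ bounded away from zero near the origin. Suppose that
$$\ell=\lim_{t\to\infty} t f''(t)\log\log t$$
exists in $[0,\infty]$.

- If $\ell>0$, the algorithm has rate $O(1/n)$ for every bounded pool, and the entropy rate for every normalized pool (Theorem 7). In the latter case, even exhaustive search over subsets saves only logarithmic factors in the worst case (Proposition 12).
- If $\ell=0$, the algorithm can stay at a fixed distance from a two-feature target for arbitrarily many steps (Theorem 14).

Shannon entropy lies on the good side by an iterated logarithm. Every other member of the scale-invariant family $f_\alpha$, $\alpha\le 1$, displayed in [7] lies on the bad side, and Theorem 15 gives the exact cost. With the Itakura–Saito distortion, the number of features used can be proportional to the size of the event space. These negative results concern selection by gain, and we make no such claim for other rules.

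Both halves of the dichotomy come from one phenomenon. Refitting can make the model enormous on a small set, and such a spike can prevent any single weight from moving. When $\ell>0$, we show that the total effect of the spikes is bounded by the largest constraint violation. A step that makes little progress then splits into a part that is small in $L^2$ and a part that is small in $L^1$, and a determinant inequality limits the number of such steps. The volume comparison inside that inequality is due to Li and Siegel [9]. The control of the spikes, the splitting and the threshold appear to be new.

## 2 Bregman Distance

Let $X$ be a set of $r$ points with positive weights $\pi(x)$ summing to one. We write $\langle u,g\rangle=\sum_x\pi(x)u(x)g(x)$, and $\|\cdot\|_p$ is the norm of $L^p(\pi)$.

Let $f$ be $C^2$ on an open interval $J$, with $f''>0$ and with $|f'|\to\infty$ at each finite endpoint. Subtracting an affine function, we arrange that $f(t_0)=f'(t_0)=0$ at a chosen $t_0\in J$. We extend $f$ to any endpoint at which it has a finite limit. A *measure* is a function on $X$ with values in the resulting domain. For $t\in J$ let
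$$B_f(s,t)=f(s)-f(t)-f'(t)(s-t).$$
If $t$ is an endpoint, $B_f(s,t)$ is $0$ for $s=t$ and $\infty$ otherwise. Set
$$F(p)=\sum_x\pi(x)f(p(x)),\qquad B_F(p,q)=\sum_x\pi(x)B_f(p(x),q(x)).$$
The *variance function* is $V=1/f''$, taken to be zero at the endpoints.

**Definition 1** *For $t\in J$, let $\lambda\circ t$ be the point with $f'(\lambda\circ t)=f'(t)+\lambda$, when there is one. Endpoints are left fixed. Functions on $X$ act on measures pointwise. The default measure is $q_0\equiv t_0$, and a model is a measure of the form $h\circ q_0$.*

**Definition 2** *Write $\hat t=16+|t|$. We call $f$ admissible if there is a constant $L$ with*
$$V(t)\le L\,\hat t\log\log\hat t\qquad\text{for all }t\in J.$$

Least squares ($V=1$ on $\mathbf R$) and the I-divergence ($V=t$ on $(0,\infty)$) are admissible. So is the binary entropy ($V=t(1-t)$ on $(0,1)$), for which the distance from a vector of labels is the logistic loss [1]. For the functions considered in the introduction, admissibility is equivalent to $\ell>0$.

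Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$ and on the fixed parameters of a statement, such as $R$ and $\nu$ below. They never depend on $X$, $\pi$, the pool, the target or the number of steps.

**Lemma 3** *Let $f$ be admissible and $R>0$. Then $f'(J)=\mathbf R$, and there is $\lambda_0>0$ with the following property. If $t,t_\star\in J$, $|f'(t_\star)|\le R$ and $d=B_f(t,t_\star)$, then*
$$V(\lambda\circ t)\le C(1+d)\qquad\text{for }|\lambda|\le\lambda_0. \tag{1}$$
*Moreover, for every $s$ in the domain of $f$, with $b=B_f(s,t)$,*
$$|s-t|\le C\big(\sqrt b+\sqrt{bd}+b\big). \tag{2}$$

*Proof:* Integrating the lower bound on $f''$ gives $|f'(t)|\ge c\log|t|/\log\log|t|$ for large $|t|$ in $J$. Together with the behavior at finite endpoints, this shows that $f'(J)=\mathbf R$. For large $|t|$ we also have $d\ge\frac{|t|}2(|f'(t/2)|-R)$. Hence
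$$\hat t\sqrt{\log\hat t}\le C+d\qquad\text{for all }t\in J. \tag{3}$$

Let $y(\lambda)=\log(16+|\lambda\circ t|)$, $y_0=y(0)>2$ and $\lambda_0=1/(8L)$. Since $\frac{d}{d\lambda}(\lambda\circ t)=V(\lambda\circ t)$, we have $|y'|\le L\log y$ almost everywhere. This is at most $2L\log y_0$ as long as $y\le y_0^2$. Because $y_0+\frac14\log y_0<y_0^2$, it follows that $y\le y_0+\frac14\log y_0$ for $|\lambda|\le\lambda_0$. Therefore
$$V(\lambda\circ t)\le Le^y\log y\le 2L\,\hat t\,y_0^{1/4}\log y_0\le 8L\,\hat t\sqrt{y_0},$$
and (1) follows from (3).

Let $W$ be the right side of (1). For $|\lambda|\le\lambda_0$,
$$0\le B_f(s,\lambda\circ t)=b-\lambda(s-t)+\int_0^\lambda(\mu\circ t-t)\,d\mu\le b-\lambda(s-t)+\tfrac12W\lambda^2 .$$
Thus $|s-t|\le b/\lambda+W\lambda/2$ for $0<\lambda\le\lambda_0$. If $b>0$, the choice $\lambda=\min\{\lambda_0,\sqrt{b/W}\}$ gives (2). If $b=0$, then $s=t$. □

## 3 Feature Selection

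Fix a target measure $\tilde p$, which may take boundary values, as empirical distributions and label vectors do. A *pool* $\mathcal C$ is a finite set of features $g:X\to[-1,1]$. The *total weight* $\|h\|_{\mathcal C}$ of a function $h$ is the least value of $\sum|\lambda_g|$ over all representations $h=\sum_{g\in\mathcal C}\lambda_g g$.

**Definition 4** *The gain of $g$ at $q$ is $G(g,q)=\sup_\lambda\varphi(\lambda)$, where*
$$\varphi(\lambda)=B_F(\tilde p,q)-B_F(\tilde p,(\lambda g)\circ q).$$

When $B_F(\tilde p,q)$ is finite, $\varphi$ is concave, $\varphi(0)=0$, and
$$\varphi'(\lambda)=\langle\tilde p-(\lambda g)\circ q,\ g\rangle,\qquad -\varphi''(\lambda)=\langle V((\lambda g)\circ q),\ g^2\rangle. \tag{4}$$

**Algorithm 5 (Feature Selection [7])** *For $k=0,1,2,\dots$:*

1. *Choose $g_{k+1}\in\mathcal C$ of largest gain at $q_k$.*
2. *Let $q_{k+1}$ minimize $F$ over the set $\mathcal P_{k+1}$ of measures $p$ with $\langle p-\tilde p,g_j\rangle=0$ for all $j\le k+1$.*

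The minimizer exists and is unique, since $F$ is strictly convex with compact sublevel sets. In [7] the second step is written as a minimization of $B_F(\tilde p,\cdot)$, and the duality theorem stated there identifies the two forms. We use only the form above.

We compare $q_k$ with a model $q_\star=h\circ q_0$ such that $\|h\|_{\mathcal C}\le R$. Put
$$E_k=B_F(\tilde p,q_k)-B_F(\tilde p,q_\star),\qquad \eta_k=E_k-E_{k+1},$$
$$D_k=B_F(q_k,q_\star),\qquad \Delta_k=\max_{g\in\mathcal C}|\langle\tilde p-q_k,g\rangle| .$$
Thus $E_k$ is the excess distance, $\eta_k$ is the progress made in one step, and $\Delta_k$ is the largest violation.

**Lemma 6** *Every $p\in\mathcal P_k$ agrees with $q_k$ wherever $q_k$ is an endpoint of $J$, and satisfies $B_F(p,q_k)=F(p)-F(q_k)$. Moreover,*
$$\eta_k=B_F(q_{k+1},q_k)\ge G(g_{k+1},q_k), \tag{5}$$
$$E_k+D_k\le R\,\Delta_k . \tag{6}$$

*Proof:* If $p$ differed from $q_k$ at an endpoint value, $F$ would have derivative $-\infty$ at $q_k$ in the direction of $p$, contradicting minimality. So the segment from $p$ to $q_k$ extends beyond $q_k$ within $\mathcal P_k$, and the derivative of $F$ along it vanishes at $q_k$. This gives $B_F(p,q_k)=F(p)-F(q_k)$, and hence the equality in (5).

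Let $q'=(\lambda g_{k+1})\circ q_k$. On $\mathcal P_k$, the difference $B_F(p,q')-B_F(p,q_k)$ equals $-\lambda\langle p,g_{k+1}\rangle$ plus a constant. It therefore takes the same value at $\tilde p$ and at $q_{k+1}$. This says that $\varphi(\lambda)=\eta_k-B_F(q_{k+1},q')\le\eta_k$.

Finally, $B_F(p,q_\star)$ equals $F(p)-\langle p,h\rangle$ plus a constant. Subtracting its values at $\tilde p$ and $q_k$ gives $E_k+D_k=\langle\tilde p-q_k,h\rangle\le R\Delta_k$. □

Two consequences will be used in the examples. If $\tilde p$ takes values in $J$, then so does $q_k$, and by Lagrange multipliers $q_k$ is a model built from $g_1,\dots,g_k$. Conversely, any such model $q$ that lies in $\mathcal P_k$ equals $q_k$, since $F(p)-F(q)=B_F(p,q)\ge0$ on $\mathcal P_k$.

## 4 The Rate of Convergence

Let $\varepsilon_n$ be the infimum of the radii $\varepsilon$ for which $\{h:\|h\|_{\mathcal C}\le1\}$ can be covered by $2^n$ balls of radius $\varepsilon$ in $L^2(\pi)$. Call the pool *$\nu$-normalized* if $\|g\|_2\ge\nu>0$ for all $g\in\mathcal C$. For example, binary questions coded as $\pm1$ form a $1$-normalized pool.

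**Theorem 7** *Let $f$ be admissible, let $\tilde p$ be any measure, and let $q_\star=h\circ q_0$ with $\|h\|_{\mathcal C}\le R$.*

1. *For every pool and every $n\ge1$, $\ E_n\le C(1+\|\tilde p-q_0\|_1)/n$.*
2. *There is an integer $K=K(f,R,\nu)$ such that, for every $\nu$-normalized pool and all $k\ge0$, $n\ge1$,*
$$E_{k+(K+1)n}\le\max\{E_k/2,\ \varepsilon_n^2\}.$$

The algorithm is not told $R$, $\nu$ or $\varepsilon_n$, and no bound is placed on the weights that it produces.

**Corollary 8** *Under the hypotheses of part 2, if $\varepsilon_n\le An^{-s}$ for all $n$, with $s>0$, then*
$$E_n\le C_s\big(A^2+\|\tilde p-q_0\|_1\big)n^{-2s}.$$
*In particular, for $\pm1$ features of VC dimension at most $d$, where $d\geq 1$,*
$$E_n\le C_d\big(1+\|\tilde p-q_0\|_1\big)n^{-1-1/d}.$$

*Proof:* By (6), $E_0\le M:=A^2+R\|\tilde p-q_0\|_1$. Applying part 2 $\lceil2s\rceil$ times with $n=2^j$ lowers the bound $M2^{-2s(j-1)}$ to $M2^{-2sj}$. The total number of steps up to that point is $O(2^j)$, which gives the first claim.

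A $\pm1$ class of VC dimension $d$ has $L^2$ covering numbers at most $C_d\varepsilon^{-2d}$ [5]. A uniformly bounded class with covering numbers $O(\varepsilon^{-v})$ has a convex hull with log covering numbers $O(\varepsilon^{-2v/(v+2)})$ [14, Theorem 2.6.9]. Applied to $\mathcal C\cup-\mathcal C$, these give $\varepsilon_n\le C_dn^{-1/2-1/(2d)}$. □

We prove the theorem through three lemmas. The first shows that spikes cannot block the most violated feature.

**Lemma 9** *If $f$ is admissible and $E_k\ge0$, then $G(g_{k+1},q_k)\ge c\min\{\Delta_k^2,\Delta_k\}$.*

*Proof:* Let $g$ attain $\Delta_k$, and replace $g$ by $-g$ if necessary so that $\varphi'(0)=\Delta_k$. By (1), (4) and (6),
$$-\varphi''(\lambda)\le C(1+D_k)\le C(1+R\Delta_k)\qquad\text{for }|\lambda|\le\lambda_0 .$$
Take $\lambda=c\min\{\Delta_k,1\}$ with $c$ small. Then $\varphi(\lambda)\ge\lambda\Delta_k/2$. The selected feature has at least this gain. □

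Fix $n$ and $K$. Call step $k$ *slow* if $E_k>0$ and $\eta_k\le E_k/(Kn)$. Let
$$u_k=q_{k+1}-q_k,\qquad \delta_k=\langle u_k,g_{k+1}\rangle=\langle\tilde p-q_k,g_{k+1}\rangle .$$

**Lemma 10** *Let $f$ be admissible and the pool $\nu$-normalized. There are constants $K_0$ and $C_1$, independent of $K$ and $n$, such that if $K\ge K_0$ and step $k$ is slow, then $\delta_k\ne0$ and $u_k/\delta_k=a+z$ with*
$$\|a\|_2\le\frac{C_1}{\sqrt{KnE_k}},\qquad \|z\|_1\le\frac{C_1}{\sqrt{Kn}} .$$

*Proof:* By (6), $\Delta_k>0$. By Lemma 9, (5) and (6),
$$c\min\{\Delta_k^2,\Delta_k\}\le\eta_k\le R\Delta_k/K .$$
For large $K$ this forces $\Delta_k\le C/K$, and so $D_k\le C/K$.

We first show that the selected feature has a large violation. Let $I_j=\{t\in J:|f'(t)|\le R+j\}$, a compact interval. For $t\notin I_1$ and $t_\star\in I_0$ we have $B_f(t,t_\star)\ge c$. Hence the set where $q_k\notin I_1$ has weight at most $CD_k$, which is at most $\nu^2/2$ for large $K$. By (4), the function $\varphi$ belonging to $g_{k+1}$ satisfies
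$$-\varphi''(\lambda)\ge\mu:=\tfrac12\nu^2\min_{I_2}V>0\qquad\text{for }|\lambda|\le1 .$$
For large $K$ we have $|\delta_k|\le\Delta_k\le\mu$. The maximum of $\varphi$ is then attained in $[-1,1]$ and is at most $\delta_k^2/(2\mu)$. Comparing with Lemma 9 and using (6), we obtain
$$|\delta_k|\ge c\,\Delta_k\ge c\,(E_k+D_k). \tag{7}$$

Now apply (2) at each $x$, with $s=q_{k+1}(x)$, $t=q_k(x)$ and $t_\star=q_\star(x)$. Points where $q_k(x)$ is an endpoint can be ignored, since $u_k(x)=0$ there. We can write $u_k=u'+u''$ with $|u'|\le C\sqrt b$ and $|u''|\le C(\sqrt{bd}+b)$ pointwise. The functions $b$ and $d$ have means $\eta_k$ and $D_k$. By Cauchy–Schwarz and slowness,
$$\|u'\|_2\le C\sqrt{\frac{E_k}{Kn}},\qquad \|u''\|_1\le C\big(\sqrt{\eta_kD_k}+\eta_k\big)\le\frac{C(E_k+D_k)}{\sqrt{Kn}} .$$
Dividing by $\delta_k$ and using (7) finishes the proof. □

**Lemma 11** *Let $\varepsilon>\varepsilon_n$ and $\gamma_1,\dots,\gamma_n\in\mathcal C$. Suppose that $\|a_i\|_2\le\xi/(\varepsilon\sqrt n)$ and $\|z_i\|_1\le\xi/\sqrt n$ for $i=1,\dots,n$. Then*
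$$\big|\det\big(\langle a_i+z_i,\gamma_j\rangle\big)\big|\le(17\xi)^n .$$

*Proof:* Suppose that some $m\ge1$ of the $\gamma_j$ span a parallelepiped of volume $v$ in $L^2(\pi)$. Their symmetric convex hull has volume $2^mv/m!$ and is covered by $2^n$ balls of radius $\varepsilon$. The unit ball of $\mathbf R^m$ has volume at most $(2\pi e/m)^{m/2}$. So, as in [9, Lemma 2.1],
$$v\le2^n\,m!\,(2\pi e/m)^{m/2}(\varepsilon/2)^m\le2^n(3\varepsilon\sqrt n)^m .$$

Let $P=(\langle a_i,\gamma_j\rangle)$ and $Q=(\langle z_i,\gamma_j\rangle)$. A minor of $P$ is at most the product of the volumes spanned by the corresponding $a_i$ and by the corresponding $\gamma_j$. Hence every $m\times m$ minor is at most $2^n(3\xi)^m$ in absolute value. By the Cauchy–Binet formula, any $m$ rows of $P$ span a volume of at most $2^{3n/2}(3\xi)^m$ in $\mathbf R^n$. Each row of $Q$ has Euclidean length at most $\xi$, because $|\gamma_j|\le1$.

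Expand $\det(P+Q)$ by linearity in the rows. There are $2^n$ terms, and a term with $m$ rows from $P$ is at most $2^{3n/2}(3\xi)^m\xi^{n-m}$ in absolute value. Since $3\cdot2^{5/2}<17$, the bound follows. □

*Proof of Theorem 7:* The sequence $E_k$ is nonincreasing. While it is positive, Lemma 9, (5) and (6) give
$$\eta_k\ge c\min\{E_k^2,E_k\}\ge cE_k^2/(1+E_0).$$
Thus $1/E_k$ increases by at least $c/(1+E_0)$ at each step. Since $E_0\le R\|\tilde p-q_0\|_1$, part 1 follows.

For part 2, choose an integer $K\ge K_0$ with $\xi:=C_1/\sqrt K<1/17$. Suppose that there were $n$ slow steps $k_1<\dots<k_n$ with $E_{k_n}>\varepsilon_n^2$. Consider the matrix with entries
$$\langle u_{k_i}/\delta_{k_i},\ g_{k_j+1}\rangle .$$
Its diagonal entries are $1$. Its entries with $j<i$ vanish, because $q_{k_i}$ and $q_{k_i+1}$ both satisfy the constraint for $g_{k_j+1}$. So its determinant is $1$. But Lemmas 10 and 11, with $\varepsilon=\sqrt{E_{k_n}}$, show that the determinant is less than $1$.

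Consequently, if $E_{k+(K+1)n}>\varepsilon_n^2$, then at least $Kn$ of the intervening steps are not slow. Each of these multiplies the excess by at most $1-1/(Kn)$, and together they multiply it by less than $1/2$. □

Some normalization is necessary in part 2, because the gain does not change when a feature is rescaled. Take $f(t)=t^2/2$ on $2n$ equally weighted points arranged in pairs, and let $\tilde p\equiv n^{-1/2}$. Let $w$ take the values $\pm\frac12$ on each pair. Let the pool consist of $w\pm\tilde p/2$ and the indicators of the pairs multiplied by a small $\tau>0$. Then $\|\tilde p\|_{\mathcal C}\le2$ and $\varepsilon_m\le C2^{-m/2}+\tau$. An unused pair has gain $1/(2n^2)$, and $w\pm\tilde p/2$ have smaller gain. For even $n$, the distance after $n/2$ steps is therefore still $1/(4n)$.

## 5 Optimality of the Rate

We now compare Algorithm 5 with the best possible choice of features. The first comparison holds for each normalized pool separately. It uses the familiar principle that sparse approximation bounds entropy; see [12].

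**Proposition 12** *Let $f$ be admissible, the pool $\nu$-normalized, $n\geq 1$ and $0<\varepsilon\le1$. Suppose that for every target $\tilde p=h\circ q_0$ with $\|h\|_{\mathcal C}\le R$ there is a model $q$ with $n$ features and arbitrary weights such that $B_F(\tilde p,q)\le\varepsilon$. Then on every such target, Algorithm 5 reaches distance $C\varepsilon$ within*
$$Cn\log(2|\mathcal C|/\varepsilon)\log(2/\varepsilon)$$
*steps.*

*Proof:* Write $q=\theta\circ q_0$, and let $\bar\theta$ be $\theta$ clipped to $[-R,R]$. Since $B_f(s,t)$ increases as $t$ moves away from $s$,
$$B_F(\tilde p,q)\ge B_F(\tilde p,\bar\theta\circ q_0)\ge c\|h-\bar\theta\|_2^2 .$$
The clipped members of an $n$-dimensional space of functions can be covered by $(2/\varepsilon)^{Cn}$ balls of radius $\sqrt\varepsilon$ in any $L^2(\pi)$ [14, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. There are at most $|\mathcal C|^n$ choices of features. Hence $\varepsilon_m^2\le C\varepsilon$ for some $m\le Cn\log(2|\mathcal C|/\varepsilon)$. Since $E_0\le C$, it suffices to apply part 2 of Theorem 7 $O(\log(2/\varepsilon))$ times with this $m$. □

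The second comparison has no logarithms and holds for every $f$.

**Lemma 13** *Fix $\beta>0$ with $[-\beta,\beta]\subset f'(J)$. Let $\gamma_1,\dots,\gamma_M$ be features with $\|\gamma_i\|_2^2=a+b$ and $\langle\gamma_i,\gamma_j\rangle=b$ for $i\ne j$, where $a>0$ and $b\ge0$. Let $h=\frac\beta M\sum_j\gamma_j$ and $\tilde p=h\circ q_0$. Then every model $q$ that uses at most $M/2$ of these features has $B_F(\tilde p,q)\ge ca/M$.*

*Proof:* Let $S$ index the features used, and let $y$ be $h$ minus its orthogonal projection on their span. For $j\notin S$, the projection of $\gamma_j$ is $\frac b{a+|S|b}\sum_{i\in S}\gamma_i$, which is bounded by $1$. Thus $|y|\le2\beta$. At least $M/2$ coefficients of $y$ equal $\beta/M$, and the Gram matrix dominates $aI$, so $\|y\|_2^2\ge a\beta^2/(2M)$.

For a small constant $\tau$, the values of $p=\tilde p-\tau y$ lie in a fixed compact subinterval of $J$. Since $f'(q)$ is orthogonal to $y$,
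$$0\le B_F(p,q)=B_F(\tilde p,q)+B_F(p,\tilde p)-\tau\|y\|_2^2\le B_F(\tilde p,q)-(\tau-C\tau^2)\|y\|_2^2 .$$
Taking $\tau$ small enough proves the claim. □

To apply this, let $X$ be the $d$-dimensional projective space over a field of prime order $m\ge5$, with uniform weights. It has $M$ points and $M$ hyperplanes, where $m^d\le M\le2m^d$. Let $\gamma_j$ be $1$ on the $j$-th hyperplane and $-1$ elsewhere.

A shattered set is linearly independent and lies in a hyperplane, so the VC dimension is at most $d$. Two of the features differ at $2m^{d-1}$ points, so the lemma applies with $a=4m^{d-1}/M\ge2M^{-1/d}$ and $b=1-a>0$. Choose $m$ so that $2n\le M\le C_dn$, and take $\beta\le R$. Then every model with $n$ features has distance at least $c_dn^{-1-1/d}$ from the target. The VC bound in Corollary 8 is therefore sharp up to its constant, for any method of selection.

## 6 Distances for Which Selection Fails

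In this section $J=(0,\infty)$, $t_0=1$, and $\pi$ is uniform.

**Theorem 14** *Suppose that $tf''(t)\log\log t\to0$ as $t\to\infty$, or that $f'$ is bounded above. There is $c>0$ such that for every $N$ there are a space, a pool and a target with the following properties.*

1. *The target satisfies $1\le\tilde p\le2$ and is a model with two features and total weight at most $2f'(2)$.*
2. *Algorithm 5 has $B_F(\tilde p,q_N)\ge c$.*

*If $f'$ is bounded above, the pool can be taken $\nu$-normalized, with $\nu$ depending only on $f$.*

The first feature selected will create a spike. The spike blocks the two features that define the target, much as a corner stops coordinate descent on a nonsmooth function [15]. The algorithm then spends its steps on decoys.

*Proof:* Let $b_1=B_f(\frac32,1)$ and $b_2=B_f(2,1)$. Since $B_f(1+s,1)=O(s^2)$, we can fix $a_0\in(0,\frac18)$ such that
$$B_f(1+3a,1)<ab_1\qquad\text{for }0<a\le a_0. \tag{8}$$
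For large $r$, partition $X$ into a point $x_0$ and sets $A$, $Y$, $Z$, with
$$|A|=\lfloor a_0r\rfloor,\qquad \frac{b_1}{4b_2}|A|\le|Y|\le\frac{b_1}{2b_2}|A| .$$
Put $a=\pi(A)$. Then $\pi(Y)\le a/2$ and $\pi(Z)>\frac12$.

*The target and the pool.* Let $\tilde p=2$ on $A\cup Y$ and $\tilde p=1+a$ on $Z\cup\{x_0\}$. The pool contains $g'=1_X$ and $g''=1_{Z\cup\{x_0\}}$. Since
$$f'(\tilde p)=f'(2)\,g'-\big(f'(2)-f'(1+a)\big)g'',$$
property 1 holds.

Let $T>\frac32$ solve
$$(T-1-a)f'(T)=\tfrac12|A|f'(\tfrac32), \tag{9}$$
and put $\sigma=f'(\frac32)/f'(T)<1$. Then $(T-1-a)/r=a\sigma/2$, and $T\to\infty$ as $r\to\infty$. Add to the pool the feature
$$g^\circ=\sigma1_A+1_{\{x_0\}} .$$
The remaining features, the decoys, are indicators of subsets of $Y$ to be specified below.

*The first step.* Giving $g^\circ$ the weight $f'(T)$ produces the model $q$ that equals $\frac32$ on $A$, $T$ at $x_0$ and $1$ elsewhere. By (9), $\langle\tilde p-q,g^\circ\rangle=0$. So this weight is optimal, and the gain of $g^\circ$ is $F(q)\ge ab_1$.

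Fitting $g'$ or $g''$ alone replaces $1$ by the mean of $\tilde p$ on the support of the feature, and this mean is at most $1+3a$. By (8), both gains are less than $ab_1$. A decoy has gain at most $\pi(Y)b_2\le ab_1/2$. Hence $g^\circ$ is selected and $q_1=q$.

*The later steps.* Suppose that only decoys have been added after $g^\circ$. Their supports are disjoint from that of $g^\circ$, so $q_k=q_1$ outside $Y$. In particular,
$$B_F(\tilde p,q_k)\ge aB_f(2,\tfrac32)\ge c. \tag{10}$$
For both of our choices of decoys, $\rho_k=\langle\tilde p-q_k,1_Y\rangle$ will lie in $[0,\pi(Y)]$, and $q_k\le T$ will hold for large $r$. Then
$$\langle\tilde p-q_k,g''\rangle=a\pi(Z)-\tfrac12a\sigma,\qquad \langle\tilde p-q_k,g'\rangle=a\pi(Z)-\tfrac12a\sigma+\tfrac12a+\rho_k,$$
and both numbers lie in $(0,2a)$. Let
$$\omega=f'(T+2|A|)-f'(T).$$
Giving $g'$ or $g''$ the weight $\omega$ raises the value at $x_0$ by $2|A|$ and lowers no value. By (4), this lowers $\varphi'$ by at least $2|A|/r=2a$. So the maximum of $\varphi$ lies in $[0,\omega]$, and
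$$G(g',q_k)\le2a\omega,\qquad G(g'',q_k)\le2a\omega. \tag{11}$$

We claim that $\omega\to0$ as $r\to\infty$. This is clear if $f'$ is bounded above. Under the other hypothesis $f'(T)\le C\log T$, so (9) gives $|A|\le CT\log T$. Therefore
$$\omega\le\log(1+C\log T)\,\sup_{t\ge T}tf''(t)\longrightarrow0 .$$

*Disjoint decoys.* Take as many disjoint subsets of $Y$ as possible, each having $m=\lfloor2|A|\omega/b_2\rfloor+1$ points. On $Y$, the model $q_k$ equals $2$ on the selected subsets and $1$ elsewhere, so the conditions on $\rho_k$ and $q_k$ hold. An unused decoy has gain $mb_2/r>2a\omega$, and features already selected have gain zero. By (11), all the decoys are selected before $g'$ or $g''$. Thus (10) persists for at least
$$\lfloor|Y|/m\rfloor\ge c\min\{r,1/\omega\}-1 \tag{12}$$
steps. This tends to infinity with $r$, which proves property 2.

*Normalized decoys.* Suppose that $f'$ is bounded above, so that $\sigma\ge c$. Given $N$, take $|Y|$ divisible by $2^N$, and let the decoys be $N$ halves of $Y$ that are independent under the uniform distribution on $Y$. Every feature now has $L^2$ norm at least a constant depending only on $f$.

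Suppose that $j$ decoys have been selected. If $j=0$, then $\rho_k=\pi(Y)$. If $j\ge1$, their weights are equal by symmetry, and they are positive because $q_k$ has mean $2$ on each selected half. The mean on the complementary half then lies in $[1,2)$. So $0<\rho_k\le\pi(Y)$ in either case. The values of $q_k$ on $Y$ do not depend on $r$, so $q_k\le T$ for large $r$.

By independence, an unused decoy has violation $\rho_k/2>0$. Its gain is $\pi(Y)$ times a positive number depending only on $f$ and $j$. For large $r$ this exceeds $2a\omega$ for every $j<N$, and again (10) persists for $N$ steps. □

## 7 The Scale-Invariant Family

Define $f_\alpha$ on $(0,\infty)$ by $f_\alpha''(t)=t^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. For $\alpha\le1$ these are, up to constant factors, the functions that Csiszár [2] singled out by scale invariance. The case $\alpha=1$ gives the I-divergence, and $\alpha=0$ gives the Itakura–Saito distortion.

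Fix $R\ge2f_\alpha'(2)$. Consider all pools on $r$ equally weighted points, and all targets $\tilde p=h\circ q_0$ with $\|h\|_{\mathcal C}\le R$ and $\frac12\le\tilde p\le2$. Let $N_\alpha(r,\varepsilon)$ be the largest number of steps that Algorithm 5 needs on such a problem to reach $B_F(\tilde p,q_k)\le\varepsilon$.

**Theorem 15** *Let $\alpha\le1$. For all sufficiently large $r$ and sufficiently small $\varepsilon$,*
$$c\min\{r,\ r^{1-\alpha}+1/\varepsilon\}\ \le\ N_\alpha(r,\varepsilon)\ \le\ C\min\{r,\ r^{1-\alpha}+1/\varepsilon\}.$$
*The constants and both thresholds depend only on $\alpha$ and $R$.*

*Proof:* We begin with the lower bound. For $\alpha<1$, the derivative $f_\alpha'(t)=(1-t^{\alpha-1})/(1-\alpha)$ is bounded above. Then (9) gives $T\ge cr$, so
$$\omega\le T^{\alpha-1}/(1-\alpha)\le Cr^{\alpha-1}.$$
By (12), $N_\alpha\ge c\min\{r,r^{1-\alpha}\}$.

For any $\alpha\le1$, let $M\le r$ be a power of two. Place $M$ orthogonal Walsh functions on $M\lfloor r/M\rfloor$ of the points and extend them by zero. Lemma 13 applies with $a\ge\frac12$, $b=0$, and $\beta\le R$ small enough that $\frac12\le\tilde p\le2$. It shows that the distance is at least $c/M$ after $M/2$ steps. Hence $N_\alpha\ge c\min\{r,1/\varepsilon\}$. The two bounds together give the lower estimate.

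For the upper bound, take $q_\star=\tilde p$. While $E_k>0$, (6) shows that some feature has positive gain. The selected feature is then violated, so it is linearly independent of its predecessors. Thus $N_\alpha\le r$, which settles the case $\alpha\le0$. For $\alpha=1$ we use in addition part 1 of Theorem 7.

Now let $0<\alpha<1$, and write $\Delta=\Delta_k$. We have $B_f(t,t_\star)\ge ct$ whenever $t\ge4$ and $t_\star\le2$. Since $F(q_k)\le F(\tilde p)\le C$, it follows that $\|q_k\|_1\le C$ and $\Delta\le C$. By (6), it also follows that
$$\|q_k1_{\{q_k>4\}}\|_1\le CD_k\le C\Delta,\qquad \max_xq_k(x)\le H:=4+Cr\Delta .$$

Since $(\lambda\circ t)^{\alpha-1}=t^{\alpha-1}-(1-\alpha)\lambda$, we have $(\lambda g)\circ q_k\le2q_k$ for $|\lambda|\le cH^{\alpha-1}$. In that range, (4) and $V(t)=t^{2-\alpha}$ give
$$-\varphi''(\lambda)\le C(1+\Delta H^{1-\alpha}).$$
Apply this to the most violated feature, with $|\lambda|$ a small constant times $\Delta/(1+\Delta H^{1-\alpha})$. Using (5) and (6), we get
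$$\eta_k\ge\frac{c\Delta^2}{1+\Delta H^{1-\alpha}}\ge c\min\{\Delta^2,\ \Delta^\alpha r^{\alpha-1}\}\ge c\min\{E_k^2,\ E_k^\alpha r^{\alpha-1}\}.$$
So at most $1+C\big(1/s+(sr)^{1-\alpha}\big)$ steps have $s<E_k\le2s$. Summing over $s=2^j\varepsilon\le E_0\le C$ gives $N_\alpha\le C(1/\varepsilon+r^{1-\alpha})$. □
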